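# NO NEED TO COUNT THE GOODS: EF1 FROM A CONSTANT NUMBER OF NOISY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for envy-freeness up to one item (EF1) ask more questions as the number $m$ of goods grows, and logarithmic lower bounds suggest that they must. We show that with an additive tolerance $\varepsilon$, a randomized algorithm can escape the dependence on $m$ entirely. For $n$ agents with submodular or XOS valuations in $[0,1]$, a complete $\varepsilon$-EF1 allocation can be found from $\widetilde O(n^3/\varepsilon^3)$ noisy observations, however many goods there are. What governs the cost is complementarity. At level $d$ of the MPH hierarchy, which runs from XOS to all monotone valuations, the cost grows as $\Theta(\log d)$. For two agents and failure probability $\delta$ it is $\Theta(\varepsilon^{-2}\log(d/\varepsilon\delta))$, tight in all three parameters. The level need not be known: a single algorithm is correct on all monotone valuations and adapts to $d$. Envy-freeness up to any item (EFX) has no such escape. For two agents, fixed accuracy and large $m$, it costs $\Theta(d\log m)$.

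## 1 INTRODUCTION

An allocation of indivisible goods is *envy-free up to one item* (EF1) if whoever envies a bundle would stop after the removal of a suitable good from it (Lipton et al., 2004; Budish, 2011). It is *envy-free up to any item* (EFX) if every good of the bundle is suitable (Caragiannis et al., 2019). EF1 allocations exist for all monotone valuations, so the issue is how much must be learned to find one.

With exact answers, the best bounds are logarithmic in the number $m$ of goods. Oh et al. (2021) use $O(\log m)$ value queries for two monotone or three additive agents, and Yamagata & Sumita (2026) use $O(\log m)$ comparisons for three monotone agents. For $n$ additive agents, Lin et al. (2026) use $O(n^8\log m)$ comparisons, and Dupré la Tour & Igarashi (2026) use $O(n^5\log^2m)$ value queries in polynomial time.

With noisy answers, the known bounds are polynomial in $m$. Li et al. (2026) treat exact envy-freeness for two additive agents. Anonymous (2026), whose model we adopt, allows an additive tolerance $\varepsilon$ and obtains $\widetilde O(nm/\varepsilon^2)$ observations for $\varepsilon$-EF1 and $\widetilde O(m/\varepsilon^3)$ for two-agent $\varepsilon$-EFX. That paper separates the two notions when part of the allocation is frozen, and explains the separation by saying that EF1 need not resolve individual goods. The explanation invites a question. *If EF1 does not have to resolve individual goods, why should its cost depend on how many there are?* We show that it need not.

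**Why the known lower bounds leave room.** Oh et al. (2021) prove an $\Omega(n\log m)$ query bound that survives a constant tolerance, but only for deterministic algorithms. Feige (2025) proves an $\Omega(n\log(m/n))$ communication bound that survives randomization, but only for exact fairness. We use tolerance and randomization together.

**Why hashing is not enough.** Junta testers remove the dimension by hashing coordinates into buckets (Fischer et al., 2004). XOS functions are close to juntas on random sets (Feldman & Vondrák, 2016), which leads to constant-query testers for valuation classes (Blais & Bommireddi, 2017). But a fair allocation consists of adaptively chosen sets, and a bucket is not a good. Suppose a bundle is worth 1 exactly when it meets a hidden set $H$ of unknown size. Whatever the number of buckets, some may hold two members of $H$. Removing such a bucket can cure envy that no single removal cures.

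**Contributions.**

1. **EF1 at a cost independent of $m$.** At level $d$ of the MPH hierarchy, $O(n^3\varepsilon^{-3}\log(nd/\varepsilon\delta))$ observations suffice (Thm. 3.1). Additive, coverage, submodular and XOS valuations all have $d=1$.
2. **The logarithm belongs to $d$.** We prove a lower bound of $\Omega(n\varepsilon^{-2}\log(d/\varepsilon))$, and determine the two-agent complexity up to a constant factor (Thms. 3.5 and 3.6). Independence of $m$ fails for subadditive valuations.
3. **No promise is needed.** One algorithm is correct on all monotone valuations and pays only for the level they actually have (Thm. 4.1). It certifies that a removable good exists without finding it.
4. **EFX does count the goods.** For two agents its cost is $\Theta(d\log m)$ at fixed accuracy and large $m$ (Thm. 5.1). The two notions therefore separate with nothing frozen.

## 2 THE MODEL

**Allocations.** There are $n\ge2$ agents and a set $M$ of $m$ goods. Each valuation $v_a:2^M\to[0,1]$ is monotone, with $v_a(\emptyset)=0$. An allocation is a partition $(B_1,\dots,B_n)$ of all of $M$. Put $v^-(S)=\min_{g\in S}v(S-g)$ and $v^-(\emptyset)=0$. For $\varepsilon\in(0,1)$, an allocation is

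- *$\varepsilon$-EF1* if $v_a^-(B_b)\le v_a(B_a)+\varepsilon$ for all $a,b$;
- *$\varepsilon$-EFX* if $v_a(B_b-g)\le v_a(B_a)+\varepsilon$ for all $a,b$ and all $g\in B_b$.

**Complementarity.** A valuation is *MPH-$d$* if it is a maximum of functions $S\mapsto\sum_{e\subseteq S}c_e$, where $c_e\ge0$ and $e$ ranges over nonempty sets of at most $d$ goods (Feige et al., 2015). MPH-1 is the class XOS, which contains the submodular valuations. MPH-$m$ contains all monotone valuations.

Our upper bounds use one consequence of this definition, a form of the self-bounding property of XOS functions (see Vondrák, 2010). Call a monotone $f$ *$D$-supported* if every $S$ carries weights $w_g\ge0$, $g\in S$, of total at most $D$, such that $f(S)-f(S\setminus W)\le\sum_{g\in W}w_g$ for all $W\subseteq S$. If each good of $S$ lies in a random $W\subseteq S$ with probability at most $q$, then
$$\mathbb E[f(S)-f(S\setminus W)]\le qD.\tag{1}$$

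**Lemma 2.1** (Weights). *An MPH-$d$ valuation is $d$-supported. If all $n$ valuations are MPH-$d$, then $V=\sum_av_a$ is $nd$-supported.*

**Observations.** Observing $(a,S)$ returns an independent random variable in $[0,1]$ with mean $v_a(S)$. Algorithms may be adaptive and randomized, and must succeed with probability $1-\delta$ on every instance of the class, where $\delta\le1/3$. Ours use two kinds of *call*, each with an accuracy $\alpha<1$ and a failure probability $\eta<1/2$. An *estimate* $\hat v_a(S)$ is a sample mean. It is within $\alpha$ of $v_a(S)$ at a cost of $O(\alpha^{-2}\log(1/\eta))$ observations. A *search* is the following.

**Lemma 2.2** (Search; from Gretta & Price, 2024). *Let $\mu_0\le\dots\le\mu_L$ be the means of random variables that can be sampled and that lie within 2 of a threshold $\theta$. Using $O(\alpha^{-2}\log((L+2)/\eta))$ samples one finds, with probability $1-\eta$, an index $i\in\{0,\dots,L+1\}$ such that $\mu_{i-1}\le\theta+\alpha$ if $i\ge1$, and $\mu_i\ge\theta-\alpha$ if $i\le L$.*

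All proofs are in the appendices.

## 3 EF1 AT A COST INDEPENDENT OF THE NUMBER OF GOODS

**Theorem 3.1** (Constant Sample Complexity). *For $n$ agents with MPH-$d$ valuations, Alg. 1 outputs an $\varepsilon$-EF1 allocation with probability at least $1-\delta$ using*
$$O\Big(\frac{n^3}{\varepsilon^3}\log\frac{nd}{\varepsilon\delta}\Big)$$
*observations.*

The outer loop is envy-cycle elimination (Lipton et al., 2004). We add goods in batches found by binary search, as Oh et al. (2021, Thm. 5.1) do, and rotate with a margin, as Anonymous (2026) does. A search normally takes $\log m$ steps, because it must end at a single good. Three ideas let it end sooner.

**A thin window acts as one good.** Call $W\subseteq S$ *$\alpha$-simple in $S$* for $f$ if $W$ is empty or some $g\in W$ satisfies
$$f(S-g)\le f(S\setminus W)+\alpha\qquad\text{and}\qquad f((S\setminus W)+g)\ge f(S)-\alpha .$$
By monotonicity, a window that is simple for $V$ is simple for every $v_a$, with the same $g$.

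**Lemma 3.2** (One Good per Window). *Let $f$ be $D$-supported, and let $W$ contain the goods of $S$ independently, each with probability at most $q$. Then $W$ fails to be $\alpha$-simple in $S$ with probability at most $2(qD/\alpha)^2$.*

The square matters. It permits a union bound over far more than $1/q$ windows, so the search may land on any of them.

**A seed absorbs a very sparse sample.** The first window is not thin relative to what precedes it. In the hidden-set example it may already contain many members of $H$. We therefore start each bundle with a random *seed*.

**Lemma 3.3** (Absorption). *Let $f$ be $D$-supported. Let $X$ contain each good with probability at least $p$, and $Z$ with probability $t$, all choices being independent. Then $\mathbb E[f(X\cup Z)-f(X)]\le Dt/p$.*

The seeds must themselves be nearly envy-free. We find them by splitting $M$ into $n$ random parts and descending into a part whenever it has lost value to some agent. Value can be lost only $O(n/\varepsilon)$ times.

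**A geometric grid makes adaptivity affordable.** The seeds may be exponentially sparse in $n/\varepsilon$, and the algorithm has exponentially many possible histories. So $t$ must be exponentially small. On a geometric grid of sampling rates, however, a search depends on $t$ only through $\log\log(1/t)$, as in the selection protocol of Willard (1986).

**Algorithm 1** (Seeded envy-cycle elimination). Set
$$\alpha=\tfrac\varepsilon8,\quad D=nd,\quad J=\lfloor n/\alpha\rfloor+1,\quad K=\lfloor n^2/\alpha\rfloor+1,\quad r=\Big\lceil\frac{8KD}{\alpha\delta}\Big\rceil,$$
and $q=r^{-4}$, $L=r^6$, $t_i=(1-q)^{L-i}$ for $0\le i\le L$. Give each good independent uniform labels $x_g^0,\dots,x_g^K\in[0,1)$, and write $G(U)=\{g:x_g^0\in U\}$.

*Seeding.* Start with $U=[0,1)$ and repeat at most $J$ times:

1. Split $U$ into equal intervals $U_1,\dots,U_n$. Estimate every $v_a(G(U))$ and $v_a(G(U_b))$.
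2. If some $\hat v_a(G(U_b))<\hat v_a(G(U))-3\alpha$, replace $U$ by $U_b$. Otherwise set $B_b=G(U_b)$ for all $b$ and end the seeding.

*Phases.* For $j=1,\dots,K$:

3. Draw an edge $a\to b$ when $\hat v_a(B_b)>\hat v_a(B_a)+2\alpha$, using the stored estimates. Rotate bundles along cycles until there are none. Let $B$ be a bundle whose owner has no incoming edge.
4. With $R$ the set of unallocated goods, put $S_i=B\cup\{g\in R:x_g^j\le t_i\}$.
5. For each $a$, search $v_a(S_0)\le\dots\le v_a(S_L)$ with threshold $\theta_a=\hat v_a(B)+3\alpha$, obtaining $i_a$. Put $i=\min(L,i_1,\dots,i_n)$.
6. Replace $B$ by $S_i$ and estimate its value to each agent. If $i=L$, output the allocation.

If either loop runs out, abort.

With exact answers, an estimate is one query and a search is $O(\log L)$ queries. The total is then $O(n^3\varepsilon^{-1}\log(nd/\varepsilon\delta))$. For integer values up to $\rho$, dividing by $\rho$ and taking $\varepsilon=1/(2\rho)$ gives exact fairness.

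**Corollary 3.4** (Exact EF1). *For MPH-$d$ valuations with values in $\{0,1,\dots,\rho\}$, an exactly EF1 allocation can be found with probability $1-\delta$ from $O(n^3\rho\log(nd\rho/\delta))$ exact value queries.*

Oh et al. (2021) give $O(n^3\rho\log m)$ here. Their deterministic $\Omega(n\log m)$ bound already holds for $d=1$ and $\rho=2$.

### 3.1 The Logarithm of $d$ Is Necessary

**Theorem 3.5** (Lower Bound). *There is a constant $C$ with the following property. Let $\varepsilon\le1/8$, $d/\varepsilon\ge C$ and $m\ge(nd/\varepsilon)^2$. Finding an $\varepsilon$-EF1 allocation with probability $1-\delta$ requires*
$$\Omega\big(\varepsilon^{-2}(n\log(d/\varepsilon)+\log(1/\delta))\big)$$
*observations, even if the agents share one valuation that is both MPH-$d$ and subadditive.*

The hard valuation jumps by $2\varepsilon$ when a bundle collects about $d/(4\varepsilon)$ goods from a hidden set. This forces an almost exactly even split of that set. As in the description-complexity bounds of Feige (2025), no single allocation serves many hidden sets. Taking $d=\lfloor\varepsilon\sqrt m/n\rfloor$ shows that subadditive valuations need $\Omega(\log m)$ observations for fixed $n$ and $\varepsilon$.

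### 3.2 The Bound Is Tight for Two Agents

**Theorem 3.6** (Matching Upper Bound). *For two agents, at least one of whom is known to be MPH-$d$, $O(\varepsilon^{-2}\log(d/\varepsilon\delta))$ observations suffice for $\varepsilon$-EF1.*

The algorithm is the cut-and-choose of Oh et al. (2021), run on random windows in place of goods. For two XOS agents and many goods, the complexity is thus $\Theta(\varepsilon^{-2}\log(1/\varepsilon\delta))$. Even the factor $\log(1/\varepsilon)$ is needed.

## 4 CERTIFYING EF1 WITHOUT KNOWING THE LEVEL

Alg. 1 trusts that its windows are simple, and may err if $d$ is underestimated. It cannot check a window by exhibiting the removable good. If one unknown good has all the value, naming it takes $\Omega(\log m)$ observations. It can, however, check that such a good exists.

**Theorem 4.1** (Adapting to Complementarity). *There is an algorithm, given only $\varepsilon$ and $\delta$, that on every profile of monotone valuations does the following with probability at least $1-\delta$. It outputs an $\varepsilon$-EF1 allocation after $\mathrm{poly}(n/\varepsilon\delta)\cdot\log(2d)$ observations, where $d$ is the least level containing the valuations.*

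When a window causes a large jump in value, consider the Boolean function that records which subsets of the window cause the jump. In a simple window it depends on one good, so it is a *dictator*. The robust form of Arrow's theorem (Kalai, 2002; Friedgut et al., 2002) tests for dictators at a cost independent of the size of the window. The test speaks only about typical subsets, so we allocate a random half of the window rather than all of it.

## 5 EFX STILL COUNTS THE GOODS

**Theorem 5.1** (EFX for Two Agents). *For two agents with MPH-$d$ valuations, $O(d\,\varepsilon^{-4}\log(m/\varepsilon\delta))$ observations suffice for $\varepsilon$-EFX. If $m\ge2d$, then at least $d\log_2(m/2d)-2$ are necessary for every $\varepsilon<1$, even without noise.*

For submodular valuations this lowers the dependence on $m$ in Anonymous (2026, Thm. 4.3) from linear to logarithmic. We keep that paper's rule of retiring goods that cannot be removed, and shrink the richer piece to a nearly minimal set, as in Chaudhury et al. (2021). The new point is that only $O(d/\varepsilon)$ goods need ever be retired in a round.

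For additive valuations, any superlogarithmic lower bound at fixed $n$ and $\varepsilon$ would disprove the existence of EFX.

**Proposition 5.2.** *If every instance with $n$ additive agents has an EFX allocation, then $\varepsilon$-EFX for $n$ additive agents takes $\mathrm{poly}(n/\varepsilon)\log(m/\delta)$ observations.*

The hypothesis holds for $n\le3$ (Chaudhury et al., 2024), and a proof for $n=4$ has recently been posted (arXiv:2612.45371).

## 6 THE SAMPLE COMPLEXITY LANDSCAPE

Table 1: Growth in $m$ and $d$, for fixed $n$, $\delta$ and small $\varepsilon$.

| Valuations | $\varepsilon$-EF1, $n$ agents (Thms. 3.1, 3.5) | $\varepsilon$-EFX, two agents (Thm. 5.1) |
|---|---|---|
| additive, coverage, submodular, XOS | $O(1)$ | $\Theta(\log m)$ |
| MPH-$d$, $2\le d\le m^{1/3}$ | $\Theta(\log d)$ | $\Theta(d\log m)$ |
| monotone | $\Theta(\log m)$ | $\widetilde\Theta(m)$ |

The last row uses $d=m$ for the upper bounds and $d=\lfloor m/4\rfloor$ for the EFX lower bound. Its EFX upper bound is due to Anonymous (2026), and its EF1 upper bound is in essence that of Oh et al. (2021, Thm. 5.1).

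## 7 CONCLUSION

The number of observations needed for $\varepsilon$-EF1 is set by the agents, the tolerance and the degree of complementarity. The number of goods matters only as a ceiling on the last of these. EF1 asks that a removable good exist, and this can be arranged and even certified without locating it. EFX can force a particular good to be isolated, and then the algorithm must find it. For more than two agents, the gap between $n/\varepsilon^2$ and $n^3/\varepsilon^3$ remains open.

# APPENDIX

## A OMITTED PROOFS FROM §2

*Proof of Lem. 2.1.* Fix $S$, and let $u(T)=\sum_{e\subseteq T}c_e$ attain the maximum defining $v(S)$. Put $w_g=\sum_{g\in e\subseteq S}c_e$. These weights sum to at most $d\,u(S)\le d$, and
$$v(S\setminus W)\ge u(S\setminus W)\ge v(S)-\sum_{g\in W}w_g.$$
For $V$, add the agents' weights. □

*Proof of Lem. 2.2.* Gretta & Price (2024, Thm. 1.1) show the following. Given $N$ coins with nondecreasing biases $p_i$ that straddle $1/2$, and $\gamma<1/4$, at most $O(\gamma^{-2}\log(N/\eta))$ flips find, with probability $1-\eta$, an $i$ such that $[p_{i-1},p_i]$ meets $(\frac12-\gamma,\frac12+\gamma)$.

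To flip coin $i$, draw a sample $Y$ of mean $\mu_i$ and report heads with probability $\frac12+\frac{Y-\theta}4$. Add coins of bias 0 and 1 at positions $-1$ and $L+1$, and take $\gamma=\alpha/4$. □

## B OMITTED PROOFS FROM §3

### B.1 Windows and Seeds

*Proof of Lem. 3.2.* Let $w$ be the weights of $S$. For $g\in W$ put
$$Y_g=\max\{f(S-g)-f(S\setminus W),\ f(S)-f((S\setminus W)+g)\}.$$
Let $Y=\min_{g\in W}Y_g$, with $Y=0$ if $W=\emptyset$. The window is simple exactly when $Y\le\alpha$. By monotonicity, $0\le Y\le f(S)-f(S\setminus W)\le\sum_{g\in W}w_g$. Hence
$$Y^2\le\sum_{g\in W}w_gY_g .$$
Condition on $g\in W$. Every other good still lies in $W$ with probability at most $q$. The two terms of $Y_g$ are the losses from deleting $W-g$ from the fixed sets $S-g$ and $S$, so (1) gives $\mathbb E[Y_g\mid g\in W]\le2qD$. Therefore $\mathbb EY^2\le\sum_gw_g\cdot q\cdot2qD\le2q^2D^2$. Apply Markov's inequality. □

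*Proof of Lem. 3.3.* Given $X\cup Z=S$, each good of $S$ lies outside $X$ with probability at most $t/p$. Apply (1). □

### B.2 Proof of Thm. 3.1

Call a phase *regular* if

- (a) $V(S_0)\le V(B)+\alpha$, and
- (b) every window $W_i=S_i\setminus S_{i-1}$, $1\le i\le L$, is $\alpha$-simple in $S_i$ for $V$.

We first show that all executed phases are regular with probability at least $1-\delta/4$.

*Windows.* Condition on everything before step 4 of phase $j$. Then $B$ and $R$ are fixed, and the labels $x^j$ have not been used. Given $S_i$, the goods of $S_i\setminus B$ lie in $W_i$ independently with probability $1-t_{i-1}/t_i=q$, and those of $B$ never do. By Lem. 3.2, the probability that (b) ever fails is at most
$$KL\cdot2(qD/\alpha)^2=\frac{2KD^2}{\alpha^2r^2}\le\frac\delta8 .$$

*First samples.* Name each bundle after its seed, so that rotations do not change names. A *history of length $j$* lists the final interval $U$ and, for each of the first $j$ phases, the name of $B$ and the index $i$. There are at most $n^J$ choices of $U$, and every seed interval has length at least $n^{-J}$.

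Fix a history of length $j<K$ and a name, in advance of drawing the labels. There are at most $Kn^J(n(L+1))^K$ such pairs. Let $X$ be the bundle with that name which the history would produce. Whether $g\in X$ depends only on $x_g^0,\dots,x_g^j$. So $X$ contains goods independently, each with probability at least $n^{-J}$. The set $Z=\{g:x_g^{j+1}\le t_0\}$ is independent of $X$, and $t_0\le e^{-qL}=e^{-r^2}$.

By Lem. 3.3 and Markov's inequality, the probability that $V(X\cup Z)>V(X)+\alpha$ for some pair is at most
$$\frac{KD}{\alpha}\,n^{2J}\big(n(L+1)\big)^Ke^{-r^2}\le\frac\delta8\,r\,(2n^3r^6)^Ke^{-r^2}\le\frac\delta8\,r^{10K+1}e^{-r^2}\le\frac\delta8.\tag{2}$$
Here we used $J\le K$, $n\le r$ and $r\ge128K$. Whatever the observations are, the actual run follows one of these histories, with $B=X$ and $S_0\subseteq X\cup Z$. So (a) holds throughout, except with probability $\delta/8$.

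*Cost.* There are at most $Jn(n+1)+2nK=O(n^3/\varepsilon)$ calls. Divide a failure probability of $\delta/2$ equally among them. Each then costs $O(\varepsilon^{-2}\log(nd/\varepsilon\delta))$ observations, which gives the stated total. From now on, assume that all calls are correct and all phases are regular.

*Seeding.* Each descent lowers $V(G(U))\le n$ by more than $\alpha$, so seeding ends within $J$ iterations. At that point, for all $a,b$,
$$v_a(B_a)\ge v_a(G(U))-5\alpha\ge v_a(B_b)-5\alpha.$$

*Fairness.* A rotation raises the sum of the agents' estimates of their own bundles, so step 3 terminates. Because of the margin, it also raises each participant's true value. Thus $v_a(B_a)$ never decreases, and it suffices to check each bundle when it is created.

The choice of $B$ gives $\hat v_a(B)\le\hat v_a(B_a)+2\alpha$ for all $a$. Hence
$$v_a(B)+2\alpha\le\theta_a\le v_a(B_a)+6\alpha.\tag{3}$$
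If $i=0$, then (a) gives $v_a(S_0)\le\theta_a$. If $i\ge1$, then $i\le i_a$ gives $v_a(S_{i-1})\le\theta_a+\alpha$, and (b) gives $v_a^-(S_i)\le\theta_a+2\alpha$. In both cases $v_a^-(S_i)\le v_a(B_a)+8\alpha$. So the partial allocation remains $\varepsilon$-EF1.

*Termination.* If $i<L$, then $i=i_a$ for some $a$, and $v_a(S_i)\ge\theta_a-\alpha\ge v_a(B)+\alpha$. The potential $\sum_bV(B_b)\le n^2$ therefore rises by at least $\alpha$, and rotations leave it unchanged. This can happen at most $K-1$ times, so some phase has $i=L$. Since $t_L=1$, that phase allocates every remaining good. □

### B.3 Proof of Thm. 3.5

*The family.* Let $h=\lfloor d/(4\varepsilon)\rfloor\ge d$ and $s=n(h-1)+1$. Choose $C$ so that $h\ge2000^2$. For a uniformly random $s$-set $H\subseteq M$, give every agent
$$v_H(S)=\tfrac12\mathbf 1[S\ne\emptyset]+2\varepsilon\,\mathbf 1[|S\cap H|\ge h],$$
with Bernoulli observations. Nonempty sets have values in $[\frac12,\frac34]$, so $v_H$ is subadditive.

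It is also MPH-$d$. Indeed, it is the maximum of the functions $\frac12\mathbf 1[g\in S]$, for $g\in M$, and
$$u_T(S)=(\tfrac12+2\varepsilon)\binom{|S\cap T|}{d}\Big/\binom hd,\qquad T\subseteq H,\ |T|=h.$$
To see this, note that $T\not\subseteq S$ implies $u_T(S)\le(\frac12+2\varepsilon)(1-d/h)\le\frac12$.

*A fixed allocation rarely works.* Fix an allocation and put $c_b=|B_b\cap H|$. As $s<nh$, some agent has value at most $\frac12$. So $\varepsilon$-EF1 forces $c_b\le h$ for every $b$. The deficits $h-c_b$ are then nonnegative and sum to $n-1$, which leaves at most $4^{n-1}$ count vectors. Since $\max(c_b,1)\ge h2^{-(h-c_b)}$, each of them has $\prod_b\max(c_b,1)\ge h^n2^{-(n-1)}$.

Generate $H$ by $s$ independent uniform draws, conditioned on being distinct. The condition has probability at least $\frac12$, because $m\ge s^2$. Before conditioning, the counts are multinomial. By Stirling's bounds, one such vector has probability at most
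$$\frac{s!}{\prod_bc_b!}\prod_b\Big(\frac{c_b}s\Big)^{c_b}\le\frac{e\sqrt s}{\prod_b\sqrt{\max(c_b,1)}}\le e\sqrt n\,(2/h)^{(n-1)/2}.$$
The allocation is therefore $\varepsilon$-EF1 with probability at most
$$2e\sqrt n\,(32/h)^{(n-1)/2}\le(2000/h)^{(n-1)/2}\le h^{-n/8}.$$

*Information.* Consider an algorithm that draws at most $N$ observations. Let $\mathbb P$ be the joint law of $H$, the algorithm's coins and its transcript. Let $\mathbb P_0$ be the same law when every nonempty set returns a fair coin instead. The success event has probability at least $1-\delta$ under $\mathbb P$. Under $\mathbb P_0$ the output is independent of $H$, so this event has probability at most $h^{-n/8}\le\frac12$.

The divergence between $\mathrm{Bernoulli}(\frac12)$ and $\mathrm{Bernoulli}(\frac12+2\varepsilon)$ is at most $(2\varepsilon)^2/\frac3{16}\le22\varepsilon^2$ in either direction. By the chain rule, both divergences between $\mathbb P$ and $\mathbb P_0$ are at most $22\varepsilon^2N$.

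Every event $E$ satisfies $\mathrm{KL}(\mu\|\nu)\ge\mu(E)\ln(1/\nu(E))-\ln2$. Apply this to success for $\mathrm{KL}(\mathbb P\|\mathbb P_0)$ and to failure for $\mathrm{KL}(\mathbb P_0\|\mathbb P)$, and add:
$$44\varepsilon^2N\ge\tfrac n{12}\ln h+\tfrac12\ln\tfrac1\delta-2\ln2\ge\tfrac n{30}\ln h+\tfrac12\ln\tfrac1\delta.\qquad\square$$

### B.4 Proof of Thm. 3.6

Let $v$ be the MPH-$d$ valuation, whose owner will cut. Put $\alpha=\varepsilon/3$, $r=\lceil8d/(\alpha\delta)\rceil$, $L=r^5$ and $\ell=r^4$. Draw uniform labels $x_g\in[0,1)$, and define
$$P_i=\{g:x_g<i/L\},\qquad Q_i=M\setminus P_i,\qquad\mu_i=v(P_i)-v(Q_i).$$
The sequence $\mu_i$ is nondecreasing.

*Good labels.* If $\mu_\ell>0$, then the first of $r$ exchangeable blocks is strictly more valuable than each of the others. This has probability at most $1/r$, and so does $\mu_{L-\ell}<0$.

For $\ell<i\le L-\ell$, let $W_i=P_i\setminus P_{i-1}$. Given $P_i$, this window samples $P_i$ independently at a rate of at most $1/\ell$. The same holds for $Q_{i-1}$ in place of $P_i$. By Lem. 3.2, all these windows are $\alpha$-simple in both sets, except with probability $4L(d/\alpha\ell)^2\le\delta/4$. Exclude these bad events, whose total probability is at most $\delta/2$, and allow $\delta/2$ for the constantly many calls below.

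*The cut.* Search $\mu_\ell,\dots,\mu_{L-\ell}$ with threshold 0, obtaining $i$. If $i=\ell$, then $|\mu_\ell|\le\alpha$, and we cut at $\ell$. If $i=L-\ell+1$, then $|\mu_{L-\ell}|\le\alpha$, and we cut at $L-\ell$.

Otherwise put $X=P_{i-1}$, $Y=Q_i$ and $W=W_i$. The search gives
$$v(X)\le v(Y\cup W)+\alpha,\qquad v(Y)\le v(X\cup W)+\alpha.$$
Estimate $v(X)$ and $v(Y)$, and attach $W$ to the set with the smaller estimate, say $X$. Then $v^-(X\cup W)\le v(X)+\alpha\le v(Y)+3\alpha$. So the cutter's $\varepsilon$-EF1 condition holds with either piece. The other agent takes the piece with the larger estimate, and has envy at most $2\alpha$. The search dominates the cost. □

## C PROOF OF THM. 4.1

**The test.** Let $f:2^W\to\{0,1\}$. For each good independently, choose one of the six nonconstant patterns in $\{0,1\}^3$ uniformly. This defines three sets $X_1,X_2,X_3\subseteq W$. The test fails if $f(X_1)=f(X_2)=f(X_3)$. A dictator $X\mapsto\mathbf 1[g\in X]$ never fails.

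The robust Arrow theorem (Kalai, 2002; Friedgut et al., 2002; see O'Donnell, 2014, §2.5) gives the converse, with an absolute constant $C_0$. If $f$ fails with probability $\gamma$, then it differs from a dictator or a negated dictator on at most a $C_0\gamma$ fraction of all subsets.

**One run.** Given a guess $d'$ and a failure probability $\delta'$, run Alg. 1 with these parameters and with $\alpha=\varepsilon/16$. Put $\beta=\delta'/(16K)$, and replace step 6 by the following.

- Estimate every $v_a(S_i)$. If all $\hat v_a(S_i)\le\theta_a+9\alpha$, carry out the original step 6 and end the phase.
- Otherwise, abort if $i=0$ or $W_i=\emptyset$. For $X\subseteq W=W_i$, define
$$\phi(X)=\max_a\big(v_a(S_{i-1}\cup X)-\theta_a\big),\qquad f(X)=\mathbf 1[\phi(X)>5\alpha].$$
To evaluate $f(X)$, estimate $\phi(X)$ to within $\alpha$, and abort if the estimate lies in $[4\alpha,6\alpha]$. With correct estimates, every completed evaluation is correct.
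- Run the test $\lceil(C_0/\beta)\ln(1/\beta)\rceil$ times, and abort if it ever fails.
- Split $W$ into $X$ and $W\setminus X$ using a fresh fair bit for each good. Choose a part $X'$ with $f(X')=1$, aborting if there is none. Replace $B$ by $S_{i-1}\cup X'$, estimate its values, and go to the next phase.

As before, all calls are correct except with probability $\delta'/2$.

**Soundness for all monotone valuations.** Call $X$ *bad* if $f(X)=1$ and no $g\in X$ has $f(X-g)=0$. Condition on the past, which fixes $f$. We bound the probability that $f$ passes all the tests and one of the two parts is bad.

A monotone $f$ differs from a negated dictator on at least half of all sets. So if $f$ is more than $\beta$ away from every dictator, it passes all the tests with probability at most $\beta$. If instead $f$ is within $\beta$ of the dictator $g$, then a set $X$ can be bad only if $f$ disagrees with that dictator at $X$ or at $X\triangle\{g\}$. Each part is then bad with probability at most $2\beta$. Over all phases, the total is at most $4K\beta=\delta'/4$.

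Outside this event, and with correct calls, every new bundle $B'$ has $v_a^-(B')\le\theta_a+10\alpha$ for all $a$. By (3), this is at most $v_a(B_a)+\varepsilon$. The analysis of seeding, rotations and (3) used only monotonicity. So any output is $\varepsilon$-EF1.

**Completeness when $d'\ge d$.** Treat the fair bits as further labels. A history now also records whether a phase took the whole window or which of the two parts it took. This replaces $2n^3r^6$ in (2) by $6n^3r^6$, which is still at most $r^{10}$. So all phases are regular except with probability $\delta'/4$.

Consider a regular phase with correct calls. If $i=0$, then $v_a(S_0)\le\theta_a$ and the first check passes. If that check fails, then $i\ge1$, $\phi(\emptyset)\le\alpha$ and $\phi(W)>8\alpha$. So $W$ is nonempty, and we let $g$ be the good that makes it simple. Then $\phi(X)\le2\alpha$ when $g\notin X$, and $\phi(X)>7\alpha$ when $g\in X$. Thus $f$ is a dictator, no evaluation is ambiguous, and the phase does not abort. Every phase that does not output still raises the potential by at least $\alpha$, so the run produces an output.

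**Unknown $d$.** Run with $d'=2^{2^j}$ and $\delta'=\delta/(2j^2)$ for $j=1,2,\dots$, until some run produces an output. With probability at least $1-\delta$, that output is $\varepsilon$-EF1 and comes no later than the first $j$ with $2^{2^j}\ge d$. Run $j$ costs
$$O\Big(\frac{n^3}{\varepsilon^3}\,2^j+\frac{n^5}{\varepsilon^4\delta'}\log^2\frac n{\varepsilon\delta'}\Big).$$
The last run has $2^j=O(\log 2d)$, so the sum is $\mathrm{poly}(n/\varepsilon\delta)\log(2d)$. □

## D OMITTED PROOFS FROM §5

*Proof of Thm. 5.1, upper bound.* We may assume $d\le m$. Let $v$ be the cutter's valuation, put $\alpha=\varepsilon/6$, and suppose that all calls are correct.

*Shrinking.* Given $A$ with $v(A)\ge\theta-\alpha$, we find $T\subseteq A$ such that
$$v(T)\ge\theta-\alpha,\qquad v(T-g)\le\theta+2\alpha\quad\text{for all }g\in T.\tag{4}$$
Order $A$ as $g_1,g_2,\dots$ and maintain $T=F\cup\{g_1,\dots,g_\ell\}$, starting from $F=\emptyset$ and $\ell=|A|$. The invariant is that $v(T)\ge\theta-\alpha$, and that $v(T-g)\le\theta+\alpha$ for every $g\in F$. Search the values of $F\cup\{g_1,\dots,g_i\}$, $0\le i\le\ell$, with threshold $\theta$.

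- If $i=\ell+1$, then $v(T)\le\theta+\alpha$. Return $T$.
- If $i=0$, return $F$.
- Otherwise add $g_i$ to $F$, set $\ell=i-1$, and repeat. The search guarantee and monotonicity preserve the invariant.

Once $|F|\ge d/\alpha$, some $g\in F$ has weight at most $\alpha$ in $T$. Then $v(T)\le v(T-g)+\alpha\le\theta+2\alpha$, and we return $T$. So (4) is reached within $\lceil d/\alpha\rceil$ searches.

*Rounds.* Start from the partition $(M,\emptyset)$. Estimate both pieces, name them so that $\hat v(B)\le\hat v(A)$, and put $\theta=\hat v(B)+3\alpha$. If $\hat v(A)\le\theta$, stop: the true values differ by at most $5\alpha$. Otherwise shrink $A$ to $T$, and estimate $T'=M\setminus T\supseteq B$.

If $\hat v(T')\le\theta$, stop with $(T,T')$. In this case $v(T')\le v(T)+2\alpha$, and $v(T-g)\le v(B)+6\alpha\le v(T')+\varepsilon$ for every $g\in T$. Otherwise both $T$ and $T'$ are worth at least $\theta-\alpha\ge v(B)+\alpha$, and we begin a new round with them.

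The smaller value rises by at least $\alpha$ in each round, so there are at most $1/\alpha+1$ rounds. At the end, the cutter's $\varepsilon$-EFX condition holds with either piece, and the other agent chooses by estimates. There are $O(d/\varepsilon^2)$ calls. With $\delta$ divided among them, each costs $O(\varepsilon^{-2}\log(m/\varepsilon\delta))$.

*Lower bound.* Give both agents $v(S)=\mathbf 1[|S\cap H|\ge d]$, where $H$ is a uniformly random set of $2d-1$ goods. This is the maximum of $\mathbf 1[e\subseteq S]$ over the $d$-sets $e\subseteq H$, so it is MPH-$d$.

In any allocation, one bundle is worth 1 and the other 0. So $\varepsilon$-EFX forces the first to be a $d$-subset of $H$. A fixed allocation achieves this with probability at most $2(2d/m)^d$. Once its coins are fixed, an algorithm that sees $N$ noiseless answers has at most $2^N$ possible outputs. Hence $2^{N+1}(2d/m)^d\ge2/3$. □

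*Proof of Prop. 5.2.* Put $\alpha=\varepsilon/5$ and order the goods. For each agent, search the prefixes of the remaining goods with threshold $2\alpha$. Let $i$ be the least answer; $i\ge1$, since the empty prefix is worth 0. Remove the first $i-1$ goods as one block, which is worth at most $3\alpha$ to everyone. Remove the $i$th good, if there is one, as a block of its own. Repeat until no goods remain.

Every step with an $i$th good removes value at least $\alpha$ from some agent. So there are at most $N=2n/\alpha+1$ blocks. Estimate each block to within $\alpha/N$ for each agent, and output an EFX allocation of the blocks under the resulting additive valuations.

Each bundle value is off by at most $\alpha$. Removing one good in place of its whole block leaves at most $3\alpha$ more. The allocation is therefore $5\alpha$-EFX. There are $O(n^2/\varepsilon)$ calls, each costing $\mathrm{poly}(n/\varepsilon)\log(m/\delta)$. □

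## E LIMITATIONS

We count observations, and an observed bundle may be large. The tolerance is additive, so it says little to an agent whose share is far below $\varepsilon$. The valuations must be fixed before the labels are drawn. Thm. 4.1 depends polynomially on $1/\delta$, whereas Thm. 3.1 depends on it logarithmically. Finally, our algorithms exchange whole bundles between agents, so they do not apply when part of the allocation is frozen.
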